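# OPTIMAL REGRET IN EVERY DIMENSION FOR ENTIRELY MONOTONE MULTI-INDEX BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-index bandits with bounded, Lipschitz and entirely monotone rewards have minimax regret $\widetilde\Theta(T^{2/3})$ for each fixed effective dimension $r$. We ask what the regret is once the dependence on $r$ is counted, and we determine its exponent for every $r$ when the projection is known. The dimension free exponent turns out to be $4/5$: for $T\le r\le e^T$, the minimax regret is $\Theta(T^{4/5}(\log r)^{1/5})$. Learning is therefore possible with nearly exponentially many indices, without any sparsity assumption. For $\log T\ll r\le T^{3/5}$, the regret is $r^{1/12}T^{3/4+o(1)}$. For $r\sim\rho\log T$, it is $T^{\theta(\rho)+o(1)}$, where $\theta$ rises from $2/3$ to $3/4$ and is given exactly by Schatten norms of weighted triangular matrices. The high-dimensional rates come from an interaction between the Lipschitz condition and entire monotonicity that has no effect on the exponent in fixed dimension.

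## 1 INTRODUCTION

In a multi-index bandit, each arm's mean reward is an unknown function of $r$ linear projections of the context. Anonymous (2026) introduced this model under two shape constraints. Coordinate-wise monotone rewards lead to regret $T^{(r+1)/(r+2)}$. Entirely monotone (EM) rewards, whose mixed differences of all orders are nonnegative, lead to regret $\widetilde O(T^{2/3})$. As that paper points out, only the exponent of the latter bound is free of $r$. The bound hides a factor $(\log T)^{(2r-1)/3}$, so it is vacuous well before $r$ reaches $\log T$.

The underlying statistical theory has the same restriction. The entropy bounds of Blei et al. (2007) and Gao (2013) fix the dimension, as do the regression rates of Fang et al. (2021) and Ki & Guntuboyina (2026). So does recent progress on the related Tusnády and Brownian sheet problems (Wengiel, 2026; Bilyk et al., 2026). A direct use of Maurey's sampling argument (Pisier, 1981) gives regret $\widetilde O(r^{1/4}T^{3/4})$, which says nothing for $r\ge T$. Nearly dimension free guarantees are known on the Boolean cube, for coverage functions (Feldman & Kothari, 2014) and, at a logarithmic rate, for monotone functions of bounded influence (Biau, 2026). They do not address continuous contexts, where a corner of constant volume can constrain all $r$ coordinates. We are led to ask:

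> *How much regret do entirely monotone rewards cost when the effective dimension may not hide in the constants?*

The answer depends on how much dependence on $r$ one accepts. The best horizon exponent is $2/3$ if that dependence is unrestricted, $3/4$ if it must be polynomial, and $4/5$ if it must be polylogarithmic.

### 1.1 Our contributions

We keep the bounded, Lipschitz, EM rewards and the bounded design density of Anonymous (2026). For a known projection and a fixed number of arms, we prove the following rates.

| Effective dimension | Minimax regret |
|---|---|
| $r/\log T\to\rho<\infty$ | $T^{\theta(\rho)+o(1)}$, with $\theta$ defined in (4) |
| $\log T\ll r\le T^{3/5}$ | $r^{1/12}\,T^{3/4+o(1)}$ |
| $T^{3/5}\le r\le T$ | $\widetilde\Theta(T^{4/5})$ |
| $r\ge T$ | $\Theta\big(\min\{T^{4/5}(\log r)^{1/5},\,T\}\big)$ |

**High dimension.** An EM function is a nonnegative mixture of corner indicators. We show that the Lipschitz condition forces these corners to involve only $O(r^{1/3})$ coordinates on a volume-weighted average. At accuracy $\epsilon$, this average can also be made $O(1/\epsilon)$. A weighted version of Maurey's argument turns these facts into entropy and regret bounds.

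**Matching lower bound.** We average steep functions supported on disjoint blocks of coordinates. Averaging restores the Lipschitz condition, while each summand still hides which coordinates it uses.

**Logarithmic dimension.** We reduce the exponent at $r\sim\rho\log T$ to an extremal problem in one variable. The closest earlier idea is the tensorization of the $\gamma_2$ norm of the triangular matrix by Matoušek et al. (2020). That norm is the case $p=1$ of the family of norms we need.

## 2 Problem formulation and preliminaries

There are $K\ge2$ arms. In round $t$, the learner sees an i.i.d. context $X_t\in\mathbb R^d$, selects $a_t$, and receives $Y_t=g_{a_t}(Z_t)+\xi_t$, where $Z_t=LX_t$. The vector $Z_t$ has a density on $[0,1]^r$ bounded by $M_0\ge1$. The noise is conditionally centred and $1$-sub-Gaussian. The regret is
$$R_T=\sum_{t\le T}\Big\{\max_a g_a(Z_t)-g_{a_t}(Z_t)\Big\}.$$

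**Reward class.** For $x\in[0,1]^r$, let $h_x(z)=\prod_j\mathbf 1\{x_j\le z_j\}$. For a nonnegative measure $\nu$ of mass at most one on $[0,1]^r$, put
$$f_\nu=\int h_x\,d\nu(x).$$
These are exactly the right-continuous EM functions with values in $[0,1]$ (Fang et al., 2021, Lemma 2.2; the intercept is the atom at the origin). They form a convex set. This set contains every product $\prod_j\psi_j(z_j)$ of continuous nondecreasing functions $\psi_j:[0,1]\to[0,1]$.

We assume that each $g_a$ belongs to
$$\mathcal E_r=\{f_\nu:\ f_\nu\text{ is $1$-Lipschitz for the Euclidean norm}\}.$$

**Minimax regret.** Let $\mathfrak R(T,r)$ be the minimax expected regret over these instances when $L$ is known. It is nondecreasing in $r$, because a learner can append independent uniform coordinates to its contexts. Remark 3.4 treats unknown $L$.

**Notation.** Function norms refer to Lebesgue measure on the cube. We write $H(\epsilon)$ for the logarithm of the size of a smallest $\epsilon$-net $\mathcal N\subset\mathcal E_r$ in $L_2$. Positive constants $c,C$ may depend on $K$ and $M_0$, but never on $r$ or $T$. Any further dependence is shown by a subscript.

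## 3 Entirely Monotone Bandits in High Dimension

### 3.1 Entropy of Lipschitz entirely monotone functions

Let $|x|_0$ be the number of nonzero coordinates of $x$, and let $v(x)=\prod_j(1-x_j)=\|h_x\|_2^2$. Define
$$S(\nu)=\int v(x)\,|x|_0\,d\nu(x).$$
A single corner can have $S$ of order $r$. For Lipschitz mixtures it is much smaller.

**Lemma 3.1 (Short corners).** *If $f_\nu\in\mathcal E_r$, then $S(\nu)\le2r^{1/3}$.*

**Theorem 3.2 (Entropy).** *For all $r\ge1$ and $0<\epsilon\le1$,*
$$H(\epsilon)\le C\,\epsilon^{-2}\min\{r^{1/3},\epsilon^{-1}\}\,\log(2r/\epsilon).$$

### 3.2 Algorithm and regret upper bound

We predict by exponential weights on a net and explore by inverse-gap weighting. This is the SquareCB reduction of Foster & Rakhlin (2020), which builds on Abe & Long (1999). We make no claim of computational efficiency.

**Algorithm 1** `NET-MIB`

> **Input:** horizon $T$ and accuracy $\epsilon$.
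>
> Set $\mathcal G=\mathcal N^K$, $\ \Xi=K\{H(\epsilon)+M_0T\epsilon^2\}$ and $\gamma=\sqrt{KT/\Xi}$.
>
> **for** $t=1,\dots,T$ **do**
> 1. Give $f\in\mathcal G$ probability $w_t(f)\propto\exp\{-\frac14\sum_{i<t}(Y_i-f_{a_i}(Z_i))^2\}$.
> 2. Compute $\widehat g_t(a)=\sum_fw_t(f)f_a(Z_t)$ and a maximizer $\widehat a$.
> 3. Play $a\ne\widehat a$ with probability $p_t(a)=1/(K+\gamma[\widehat g_t(\widehat a)-\widehat g_t(a)])$, and play $\widehat a$ otherwise.

**Theorem 3.3 (Regret in high dimension).** *For all $r\ge1$ and $T\ge2$, Algorithm 1 with a suitable $\epsilon$ satisfies*
$$\mathbb E[R_T]\le C\min\Big\{r^{1/12}T^{3/4}\log^{1/4}(rT),\ \ T^{4/5}\log^{1/5}(rT)\Big\}.$$

The proofs are in Appendices A.1–A.3.

**Remark 3.4 (Unknown projection).** Suppose that $\|X_t\|$ and the absolute entries of $L$ are at most $R\ge1$. Enlarge $\mathcal G$ by letting the matrix range over a grid of mesh $\epsilon/(Rd)$, and clip projections to the cube. The net is $1$-Lipschitz, so the approximation error grows by at most $\epsilon$. The quantity $\log|\mathcal G|$ grows by at most $rd\log(3R^2d/\epsilon)$. With $\Xi$ enlarged accordingly, all our upper bounds hold for unknown $L$ after adding $C\sqrt{rdT\log(RdT)}$.

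### 3.3 Lower bound

**Theorem 3.5 (Lower bound in high dimension).** *Fix an integer $k\ge1$. For all sufficiently large $T$,*
$$\mathfrak R(T,r)\ge\begin{cases}c_k\min\{r^{1/12}T^{3/4},\,T^{4/5}\},&T^{1/k}\le r<T,\\[2pt] c\,\min\{T^{4/5}(\log r)^{1/5},\,T\},&r\ge T.\end{cases}$$

**Construction.** Take uniform contexts and standard Gaussian noise. Let $s\ge1$, $n\ge2$ and $N\ge s^2$ be integers with
$$s^3n\le r/2,\qquad N\le\binom{\lfloor r/2\rfloor}{k}.\tag{1}$$
Set aside $\lfloor r/2\rfloor$ coordinates and call them $y$. Arrange $s^3n$ other coordinates into $s^2$ *blocks*, each with $s$ *slots* of $n$ coordinates. Write $z_{b,j,i}$ for coordinate $i$ of slot $j$ in block $b$.

Assign each $\ell\in[N]$ to a block $b(\ell)$, with at most $2N/s^2$ indices per block. The hidden parameters are independent uniform labels $\omega_{\ell j}\in[n]$, for $\ell\in[N]$ and $j\in[s]$. Define
$$\chi(x)=1-(1-sx)_+^2,\qquad\phi_\ell=\prod_{j=1}^s\chi\big(z_{b(\ell),j,\omega_{\ell j}}\big),\qquad\bar\phi_\ell=\mathbb E_\omega\phi_\ell.$$
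Choose distinct $k$-element sets $J_1,\dots,J_N$ of $y$-coordinates, and put
$$u_\ell=\prod_{j\in J_\ell}\frac{2y_j-1}3,\qquad u_\ell^\pm=\frac12\Big(\prod_{j\in J_\ell}\frac{2y_j+1}3\pm u_\ell\Big).$$
With $\alpha=(k+16)^{-1/2}$, the rewards are
$$g_1=\frac\alpha N\sum_\ell(\phi_\ell u_\ell^++\bar\phi_\ell u_\ell^-),\qquad g_2=\frac\alpha N\sum_\ell(\phi_\ell u_\ell^-+\bar\phi_\ell u_\ell^+).\tag{2}$$
Any further arms copy arm 2.

Each $\phi_\ell$ has gradient of order $s$, and averaging over $s^2$ blocks reduces this to order one. The gap $g_1-g_2$ has size $N^{-1/2}$. Predicting its sign requires order $Ns\log n$ nats of information, while each round supplies order $1/N$. Appendix A.4 proves these statements.

**Remark 3.6 (Both assumptions are needed).** For Lipschitz coordinate-wise monotone rewards, Theorem 3.2 of Anonymous (2026) implies regret $T^{1-o(1)}$ whenever $r\to\infty$. For EM rewards without a Lipschitz bound, the construction above needs only one block. Taking $k=1$, $s=T$ and large constants $n,N$ then gives linear regret at $r=O(T)$.

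## 4 Entirely Monotone Bandits in Logarithmic Dimension

### 4.1 The exponent

For probability vectors $\mu,q$ on $[m]$, let $A(\mu,q)$ be the matrix with entries $\sqrt{\mu_iq_j}\,\mathbf 1\{j\le i\}$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for its singular values. Set
$$\Phi_m(p)=\max_{\mu,q}\sum_k\sigma_k^p,\qquad\Phi(p)=\sup_m\Phi_m(p),\tag{3}$$
and
$$\theta(\rho)=\inf_{1<p<2}\frac{p+1+\rho\log\Phi(p)}{p+2}.\tag{4}$$

**Proposition 4.1 (Shape of the exponent).** *The function $\theta$ is concave and strictly increasing, with $\theta(0)=2/3$ and $\theta(\rho)<3/4$ for every $\rho$. Moreover,*
$$\theta(\rho)=\frac23+\Big(\frac13+o(1)\Big)\rho\log\frac1\rho\quad(\rho\to0),\qquad\theta(\rho)=\frac34-\frac{1+o(1)}{8\log_2\rho}\quad(\rho\to\infty).$$

### 4.2 Regret upper bound

**Theorem 4.2 (Regret in logarithmic dimension).** *For $1<p<2$ and $0<\epsilon\le1$,*
$$H(\epsilon)\le Cr\,\Phi(p)^r\epsilon^{-p}\log(2/\epsilon).$$
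*Consequently, for $T\ge2$, Algorithm 1 with a suitable $\epsilon$ satisfies*
$$\mathbb E[R_T]\le C\sqrt{r\log T}\;\Phi(p)^{r/(p+2)}\,T^{(p+1)/(p+2)}.$$

### 4.3 Minimax lower bound

**Theorem 4.3 (Lower bound in logarithmic dimension).** *If $r/\log T\to\rho\in[0,\infty)$, then $\mathfrak R(T,r)\ge T^{\theta(\rho)-o(1)}$.*

**Construction.** We take tensor products of maximizers in (3) and place a Gaussian prior on a band of singular functions. The two optimality conditions have separate uses. Optimality in $q$ keeps the mixing measure nonnegative. Optimality in $\mu$ spreads the reward gap over a constant fraction of the cube. Appendix B contains the proofs for this section.

**Corollary 4.4 (Every dimension).** *As $T\to\infty$, the rates in the table of Section 1.1 hold. For $T^{1/k}\le r\le T$, the upper and lower bounds differ by a factor of at most $C_k(\log T)^{1/4}$.*

*Proof.* Theorems 4.2 and 4.3 give the first row. Theorems 3.3 and 3.5 give the last two rows, the final assertion, and the upper bound in the second row. For the lower bound in the second row, pass to a subsequence on which $\log r/\log T$ converges. If the limit is positive, apply Theorem 3.5. If it is zero, then $r^{1/12}=T^{o(1)}$. In that case use monotonicity in $r$, Theorem 4.3, and the limit $\theta(\rho)\to3/4$. □

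## 5 Conclusion and Future Work

We have found the regret exponent of Lipschitz entirely monotone bandits in every dimension. It reaches $4/5$ at $r=T^{3/5}$, and beyond that point the regret grows only logarithmically in $r$.

Several questions remain. We do not know a closed form for $\Phi$ or an efficient algorithm attaining these rates. We have not optimized the dependence on $K$ or the additive cost of an unknown projection. Finally, a fixed density bound is a strong condition in high dimension, and strongly dependent indices may have different rates.

## A Proofs for High Dimension

### A.1 Proof of Lemma 3.1

Let $g=f_\nu$ and $\eta=r^{-1/3}$. Since $g$ is Lipschitz, integration along coordinate $j$ gives
$$\int\partial_jg(z)\,\mathbf 1\{z_j\le\eta\}\,dz=\int\mathbf 1\{0<x_j\le\eta\}\prod_{i\ne j}(1-x_i)\,d\nu(x)\ge\int\mathbf 1\{0<x_j\le\eta\}\,v(x)\,d\nu(x).$$
Sum over $j$ and use $\|\nabla g\|\le1$. The Cauchy–Schwarz and Jensen inequalities give
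$$\int v(x)\,\#\{j:0<x_j\le\eta\}\,d\nu(x)\le\int\sqrt{\#\{j:z_j\le\eta\}}\,dz\le\sqrt{r\eta}=r^{1/3}.$$
If exactly $k$ coordinates of $x$ exceed $\eta$, then $k\,v(x)\le ke^{-k\eta}\le1/\eta=r^{1/3}$. Adding the two contributions proves the lemma. □

### A.2 Proof of Theorem 3.2

**Rounding.** Let $g=f_\nu\in\mathcal E_r$ and $m=\lceil1/\epsilon\rceil$. Let $\Pi g$ be the function obtained by averaging $g$ over each grid cell of side $1/m$. On such a cell, the Poincaré inequality reads $\operatorname{Var}g\le(\pi m)^{-2}\,\mathbb E\|\nabla g\|^2$ in every dimension. Hence
$$\|g-\Pi g\|_2\le\epsilon.\tag{5}$$

Round the coordinates of $x$ independently and without bias to adjacent multiples of $1/m$, and call the result $x'$. Then $\Pi h_x=\mathbb Eh_{x'}$ almost everywhere. This is immediate in one variable and follows in general by taking products. Corners with some $x'_j=1$ vanish almost everywhere and can be discarded. Thus $\Pi g=f_{\nu'}$ for a measure $\nu'$ of mass at most one on $\{0,1/m,\dots,1-1/m\}^r$.

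Rounding preserves zero coordinates, and $\mathbb Ev(x')=v(x)$. Therefore $S(\nu')\le S(\nu)$. Every grid point also satisfies $v(x)|x|_0\le|x|_0e^{-|x|_0/m}\le m$. Together with Lemma 3.1, this gives
$$S(\nu')\le S_0:=\min\{2r^{1/3},m\}.$$

**Sampling in proportion to volume.** Put $n=3/\epsilon^2$. For grid points $x$, draw independent counts $N_x\sim\mathrm{Poisson}(n\,v(x)\,\nu'\{x\})$, and set
$$\widetilde f=\sum_x\frac{N_x}{n\,v(x)}\,h_x.$$
Then $\mathbb E\widetilde f=\Pi g$, and
$$\mathbb E\|\widetilde f-\Pi g\|_2^2=\sum_x\frac{\nu'\{x\}}{n}\le\frac1n,\qquad\mathbb E\sum_xN_x(1+|x|_0)\le n(1+S_0).$$
By Markov's inequality, some realization satisfies both $\|\widetilde f-\Pi g\|_2\le\epsilon$ and $\sum_xN_x(1+|x|_0)\le3n(1+S_0)$.

**Counting.** The function $\widetilde f$ is determined by the multiset of sampled corners. Encode each corner by its nonzero (coordinate, level) pairs, followed by a separator. This produces a word of length at most $3n(1+S_0)$ over at most $rm+1$ symbols. Hence $\mathcal E_r$ has a $2\epsilon$-cover of logarithmic size at most $3n(1+S_0)\log(rm+2)$. Moving the centres into $\mathcal E_r$ at most doubles the radius. Rescaling $\epsilon$ completes the proof. □

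### A.3 Regret of Algorithm 1

The following argument is standard. We include it to cover unbounded noise and approximation error without a logarithmic loss.

**Lemma A.1.** *Algorithm 1 satisfies $\mathbb E[R_T]\le11K\sqrt{T\{H(\epsilon)+M_0T\epsilon^2\}}$.*

*Proof.* For $f\in\mathcal G$, put
$$D_t(f)=f_{a_t}(Z_t)-g_{a_t}(Z_t),\qquad\ell_t(f)=D_t(f)^2-2D_t(f)\xi_t.$$
Then $w_t(f)\propto\exp\{-\sum_{i<t}\ell_i(f)/4\}$. Conditionally on the past, $Z_t$ and $a_t$,
$$\mathbb Ee^{-\ell_t(f)/4}\le e^{-D_t(f)^2/8}\le1-D_t(f)^2/9,$$
because $|D_t(f)|\le1$. Using $-\log x\ge1-x$ and Jensen's inequality, we obtain
$$\mathbb E\Big[-\log\sum_fw_t(f)e^{-\ell_t(f)/4}\Big]\ge\frac19\,\mathbb E\{\widehat g_t(a_t)-g_{a_t}(Z_t)\}^2.$$
The terms inside the left expectation telescope. For any fixed $f^*\in\mathcal G$, their sum is at most $\log|\mathcal G|+\frac14\sum_t\ell_t(f^*)$. Choosing the nearest net element for every arm gives $\mathbb E\ell_t(f^*)\le KM_0\epsilon^2$. Therefore
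$$\sum_t\mathbb E\{\widehat g_t(a_t)-g_{a_t}(Z_t)\}^2\le9\,\Xi.\tag{6}$$

Now fix a round, and let $a^*$ be an optimal arm. Write
$$\widehat d(a)=\widehat g_t(\widehat a)-\widehat g_t(a),\qquad e(a)=\widehat g_t(a)-g_a(Z_t),\qquad V=\sum_ap_t(a)e(a)^2.$$
The conditional regret equals
$$\sum_ap_t(a)\widehat d(a)+\sum_ap_t(a)e(a)-e(a^*)-\widehat d(a^*).$$
The first term is at most $(K-1)/\gamma$. The second is at most $\gamma V/2+1/(2\gamma)$, and the third is at most $\gamma V/2+1/(2\gamma p_t(a^*))$. Also $1/p_t(a^*)\le K+\gamma\widehat d(a^*)$, including when $a^*=\widehat a$. The total is therefore at most $2K/\gamma+\gamma V$. Summing over rounds and using (6) gives $2KT/\gamma+9\gamma\Xi=11\sqrt{KT\Xi}$. □

*Proof of Theorem 3.3.* Apply Lemma A.1 and Theorem 3.2 with the smaller of
$$\epsilon=\Big(\frac{r^{1/3}\log(rT)}{T}\Big)^{1/4}\qquad\text{and}\qquad\epsilon=\Big(\frac{\log(rT)}T\Big)^{1/5}.$$
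The regret is then at most $CT\epsilon$. If $\epsilon>1$, use $R_T\le T$ instead. □

### A.4 Proof of Theorem 3.5

**Lemma A.2 (Predicting the gap).** *Let contexts be uniform, put a prior on $(g_1,g_2)$, and let all other arms copy arm 2. Write $\Delta=g_1-g_2$, and let $\widehat\Delta_t$ be its posterior mean before round $t$. Then the Bayes regret of any policy is at least*
$$\frac12\sum_{t\le T}\Big\{\mathbb E\|\Delta\|_1-\big(\mathbb E\|\widehat\Delta_t\|_2^2\big)^{1/2}\Big\}.$$

*Proof.* The regret in round $t$ is $\frac12\{|\Delta(Z_t)|-\varsigma_t\Delta(Z_t)\}$, where $\varsigma_t=1$ if $a_t=1$ and $\varsigma_t=-1$ otherwise. Given the past, $(Z_t,a_t)$ is independent of $\Delta$. Hence $\mathbb E\,\varsigma_t\Delta(Z_t)=\mathbb E\,\varsigma_t\widehat\Delta_t(Z_t)\le(\mathbb E\|\widehat\Delta_t\|_2^2)^{1/2}$. □

We apply this lemma to the rewards (2).

**Feasibility.** The polynomials $u_\ell^+$ and $u_\ell^-$ have nonnegative coefficients, which together sum to one. So $g_1$ and $g_2$ are EM with values in $[0,1]$.

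Write $\chi_j$ for the factors of $\phi_\ell$. Since $(\chi')^2=4s^2(1-\chi)$,
$$\|\nabla\phi_\ell\|^2\le4s^2\sum_j(1-\chi_j)\prod_{i\ne j}\chi_i\le4s^2.$$
The last step holds because the sum is the probability of exactly one failure in independent trials. By averaging, $\|\nabla\bar\phi_\ell\|\le2s$ as well.

The gradient of either reward within one block thus has norm at most $(\alpha/N)(2N/s^2)(2s)=4\alpha/s$. The $s^2$ blocks contribute at most $16\alpha^2$ to the squared norm of the gradient. In the $y$-coordinates, each summand has gradient of norm at most $\sqrt k$. The total squared norm is at most $(16+k)\alpha^2=1$, so $g_1,g_2\in\mathcal E_r$.

**Overlaps.** Let $m_i=\int_0^1\chi^i$. Direct integration gives
$$m_1=1-\frac1{3s},\qquad m_2-m_1^2=\frac1{5s}-\frac1{9s^2}.$$
If two label vectors agree in exactly $w$ slots, the corresponding functions $\phi_\ell$ have inner product $\kappa(w)=m_2^wm_1^{2(s-w)}$. Since $m_1^{2s}\ge4/9$,
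$$\frac1{26s}\le\kappa(w+1)-\kappa(w)\le\frac1s\qquad(0\le w<s).\tag{7}$$
By symmetry, $\langle\phi_\ell,\bar\phi_\ell\rangle=\|\bar\phi_\ell\|_2^2=\mathbb E\kappa(W)$ for every label vector, where $W\sim\mathrm{Bin}(s,1/n)$. Thus
$$\|\phi_\ell-\bar\phi_\ell\|_2^2=\kappa(s)-\mathbb E\kappa(W)\ge\frac{1-1/n}{26}\ge\frac1{52}.$$

**Size of the gap.** We have
$$\Delta=\frac\alpha N\sum_\ell(\phi_\ell-\bar\phi_\ell)\,u_\ell.$$
The $u_\ell$ are orthogonal functions of $y$ with squared norm $27^{-k}$, and the $\phi_\ell$ do not depend on $y$. Therefore $\mathbb E\|\Delta\|_2^2\ge\alpha^227^{-k}/(52N)$.

At each fixed context, the summands are independent, centred and bounded by one. Hence $\mathbb E\|\Delta\|_4^4\le3\alpha^4/N^2$. Hölder's inequality yields
$$\mathbb E\|\Delta\|_1\ge\frac{(\mathbb E\|\Delta\|_2^2)^{3/2}}{(\mathbb E\|\Delta\|_4^4)^{1/2}}\ge\frac{2b_k}{\sqrt N},\tag{8}$$
where $b_k\in(0,1/2]$ depends only on $k$.

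**Information.** Both arms have the same prior mean $\bar g$. Let $\mathcal H$ be the history before a given round, and let $\mathbb P_0$ be its law when every arm has mean $\bar g$. The labels are independent, so
$$\sum_{\ell,j}I(\omega_{\ell j};\mathcal H)\le I(\omega;\mathcal H)\le\mathbb E\,\mathrm{KL}(\mathbb P_\omega\|\mathbb P_0)\le\frac T2\sum_{a=1}^2\mathbb E\|g_a-\bar g\|_2^2\le\frac TN.\tag{9}$$

**Size of the posterior mean.** Every probability vector $Q$ on $[n]$ satisfies
$$\sum_iQ_i^2\le\frac1n+\frac{2\,\mathrm{KL}(Q\|\mathrm{Unif})}{\log n}.\tag{10}$$
Indeed, for $0\le x\le n$, Taylor's formula and Chebyshev's integral inequality give
$$x\log x-x+1=(x-1)^2\int_0^1\frac{(1-t)\,dt}{1+t(x-1)}\ge\frac{(x-1)^2}2\int_0^1\frac{dt}{1+t(n-1)}\ge\frac{\log n}{2n}(x-1)^2.$$
Substituting $x=nQ_i$ and averaging over $i$ proves (10).

Let $\widehat\phi_\ell$ be the posterior mean of $\phi_\ell$, and let $Q^{\ell j}$ be the posterior law of $\omega_{\ell j}$. Two independent posterior draws of the label vector agree in $\sum_{j,i}(Q^{\ell j}_i)^2$ slots on average. By (7) and the bound $\|\bar\phi_\ell\|_2^2\ge\kappa(0)$,
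$$\|\widehat\phi_\ell-\bar\phi_\ell\|_2^2=\|\widehat\phi_\ell\|_2^2-\|\bar\phi_\ell\|_2^2\le\frac1s\sum_{j,i}(Q_i^{\ell j})^2.$$
Orthogonality of the $u_\ell$, together with (9) and (10), now gives
$$\mathbb E\|\widehat\Delta_t\|_2^2\le\frac1N\Big(\frac1n+\frac{2T}{N^2s\log n}\Big).\tag{11}$$

**Choice of parameters.** By monotonicity in $r$, we may assume $r\le e^T$. If $r<T$, take $n=\lceil2/b_k^2\rceil$. If $r\ge T$, take $k=1$ and $n=\lfloor r^{1/3}\rfloor$, which exceeds $2/b_1^2$ for large $T$. In both cases set
$$s=\Big\lfloor\min\Big\{\Big(\frac r{2n}\Big)^{1/3},\Big(\frac T{\log n}\Big)^{1/5}\Big\}\Big\rfloor,\qquad N=\Big\lceil\frac2{b_k}\sqrt{\frac T{s\log n}}\Big\rceil.$$
For large $T$ we have $s\ge1$. The inequality $s^5\le T/\log n$ gives $N\ge s^2$. Conditions (1) hold by the choice of $s$, and because $N\le C_k\sqrt T$ while $r^k\ge T$.

The right side of (11) is at most $b_k^2/N$. Lemma A.2 and (8) therefore give
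$$\mathfrak R(T,r)\ge\frac{b_kT}{2\sqrt N}\ge c_k\,T^{3/4}(s\log n)^{1/4}.$$
If $r<T$, then $s\ge c_k\min\{r^{1/3},T^{1/5}\}$. If $r\ge T$, then $(r/2n)^{1/3}\ge T^{1/5}$ for large $T$, so $s\log n\ge c\,T^{1/5}(\log r)^{4/5}$. These two estimates give the two claimed bounds. □

## B Proofs for Logarithmic Dimension

### B.1 Proof of Proposition 4.1

Since $\|A\|_F\le1$, the function $\Phi_m$ is nonincreasing in $p$ and $\Phi_m(2)=1$. It is continuous in $p$, and padding with zeros shows that it is nondecreasing in $m$.

**Lemma B.1.** *For $1<p\le2$, we have $\pi^{-2}\le(p-1)\Phi(p)\le9$. Also, $\Phi_m(1)\to\infty$.*

*Proof.* For uniform weights, the singular values are
$$\sigma_k=\Big[2m\sin\frac{(2k-1)\pi}{4m+2}\Big]^{-1}\ge\frac1{\pi k},\qquad k\le m.$$
This proves both lower bounds.

For the upper bound, fix $k$. Group the indices $i$ according to which of $[0,1/k],(1/k,2/k],\dots$ contains $\frac12\sum_{l\le i}(\mu_l+q_l)$. The part of $A$ outside the resulting diagonal blocks has rank at most $k$. The first rows and columns of these blocks together have rank at most $2k$. After they are removed, each block has $(\mu+q)$-mass at most $2/k$, and hence norm at most $1/k$. Thus $\sigma_{3k+1}\le1/k$, and $\Phi(p)\le3+3\sum_kk^{-p}\le9/(p-1)$. □

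**Lemma B.2.** *As $\eta\downarrow0$, we have $\Phi(2-\eta)-1=4^{-(1+o(1))/\eta}$.*

*Proof.* Put $p=2-\eta$, $A'=\sqrt\mu\sqrt q^{\top}-A$ and $\beta=\|A'\|_F^2$. Then $\|A\|_F^2=1-\beta$ and $\sigma_{k+1}(A)\le\sigma_k(A')$. Hence, for some $x\in[0,1]$,
$$\sum_{k\ge2}\sigma_k^2=x\beta,\qquad\sigma_1^2=1-(1+x)\beta.$$

*Lower bound.* Take $\mu=(t,1-t)$ and $q=(1-t,t)$. Then $\beta=t^2$ and $\sigma_2\ge\det A=t(1-t)$, so
$$\Phi(p)\ge1-2t^2+t^{2-\eta}(1-t)^2.$$
Fix $\zeta>0$ and take $t=(2+\zeta)^{-1/\eta}$. For small $\eta$, this gives $\Phi(p)\ge1+\zeta t^2/2$. Let $\zeta\downarrow0$.

*Upper bound.* We may assume $\beta>0$. Put $U_i=\sum_{l\le i}\mu_l$, and note that $U_i\sum_{j>i}q_j\le\beta$. Place the rows of $A'$ with $U_i\le\beta$ in one group, and group the others by the dyadic range of $U_i$. There are $O(\log(e/\beta))$ groups.

In each group, the row mass times the mass of the columns meeting it is at most $2\beta$. Up to transposition and zero padding, each piece is therefore a matrix of the form $A(\mu',q')$ times a scalar at most $\sqrt{2\beta}$. The triangle inequality for the Schatten norm and Lemma B.1 give
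$$\|A'\|_{S_{3/2}}\le C\sqrt\beta\log(e/\beta).$$

Let $\Gamma=\beta^{-1/2}(C\log(e/\beta))^3$. For $\eta\le1/4$, Hölder's inequality gives
$$\sum_{k\ge2}\sigma_k^p\le(x\beta)^{1-2\eta}\|A'\|_{S_{3/2}}^{3\eta}\le\sqrt x\,\beta\,\Gamma^\eta\le\frac{1+x}2\,\beta\,\Gamma^\eta.$$
By concavity, $\sigma_1^p\le1-\frac p2(1+x)\beta$. Consequently
$$\sum_k\sigma_k^p-1\le\frac{1+x}2\,\beta\,(\Gamma^\eta-p).$$
The right side is positive only if $\Gamma>(2-\eta)^{1/\eta}$, which forces $\beta\le4^{-(1-o(1))/\eta}$. In that case it is at most $C\beta^{1-\eta}\le4^{-(1-o(1))/\eta}$. □

*Proof of Proposition 4.1.* As an infimum of nondecreasing affine functions, $\theta$ is concave and nondecreasing. Substituting $p=1+\eta$ and $p=2-\eta$ in (4) gives
$$\theta(\rho)-\frac23=\inf_{0<\eta<1}\frac{\eta/3+\rho\log\Phi(1+\eta)}{3+\eta},\qquad\frac34-\theta(\rho)=\sup_{0<\eta<1}\frac{\eta/4-\rho\log\Phi(2-\eta)}{4-\eta}.$$

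In the first formula, $\log\Phi(1+\eta)=\log(1/\eta)+O(1)$. The numerator is always at least $\rho\log(1/\rho)-O(\rho)$, and $\eta=\rho$ attains this up to $O(\rho)$. Near-minimizers tend to zero with $\rho$, so the denominator tends to $3$. This proves the first expansion.

In the second formula, $\log\Phi(2-\eta)=o(\eta)$, so the supremum is positive for every $\rho$. Fix $\zeta\in(0,1)$ and let $\rho\to\infty$. At $\eta=2(1-\zeta)/\log_2\rho$, Lemma B.2 gives $\rho\log\Phi(2-\eta)=o(\eta)$. For $\eta\ge2(1+\zeta)/\log_2\rho$, the numerator is negative, by Lemma B.2 and monotonicity of $\Phi$. This proves the second expansion.

Finally, a concave nondecreasing function that never attains its limit is strictly increasing. □

### B.2 Proof of Theorem 4.2

Let $m=\lceil1/\epsilon\rceil$. The univariate grid corners $h_0,h_{1/m},\dots,h_{1-1/m}$ form a basis of the step functions on the $m$ cells. For a probability vector $q$ on these corners, let $\Sigma_q=\sum_xq_x\,h_x\otimes h_x$. In the basis of normalized cell indicators, $\Sigma_q=AA^\top$, where $A=A(\mu,q)$ and $\mu$ is uniform. Choose $q$ to maximize $\operatorname{tr}\Sigma_q^{p/2}$, and call the maximum $\varphi$. Then $\varphi\le\Phi(p)$.

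**The maximizer has full support.** Suppose $q_x=0$, and move a fraction $t\le1/2$ of the mass to $x$. The new operator dominates both $(1-t)\Sigma_q$ and $t(\Sigma_q+h_x\otimes h_x)$, and the latter has larger rank than $\Sigma_q$. The new value is therefore at least $(1-t)^{p/2}\varphi+c_qt^{p/2}$. Since $p<2$, this exceeds $\varphi$ for small $t$, a contradiction.

**Tensorization.** The Lagrange condition now says that $\langle h_x,\Sigma_q^{p/2-1}h_x\rangle$ does not depend on $x$. Its $q$-average is $\varphi$. Thus $\Sigma=\Sigma_q^{\otimes r}$ satisfies
$$\operatorname{tr}\Sigma^{p/2}=\varphi^r=\langle h_x,\Sigma^{p/2-1}h_x\rangle$$
for every $r$-dimensional grid corner $x$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalue at least $\epsilon^2$, and put $N=\Phi(p)^r\epsilon^{-p}$. Then
$$\operatorname{rank}P\le N,\qquad\|(I-P)h_x\|_2^2\le N\epsilon^2.$$

**Covering.** We cover the two components separately, as is usual for convex hulls (see Carl, 1997). Let $g\in\mathcal E_r$. By Appendix A.2, $\Pi g$ is a convex combination of zero and the $m^r$ grid corners.

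Sampling $\lceil N\rceil$ terms of this combination shows that $(I-P)\Pi g$ is within $\epsilon$ of one of $(m^r+1)^{\lceil N\rceil}$ fixed vectors. The component $P\Pi g$ lies in a unit ball of dimension at most $N$, which has an $\epsilon$-net of size $(3/\epsilon)^N$. Together with (5), this gives a $3\epsilon$-cover of logarithmic size at most $CrN\log(2/\epsilon)$. Moving the centres into $\mathcal E_r$ and rescaling $\epsilon$ proves the entropy bound.

For the regret bound, apply Lemma A.1 with $\epsilon=(\Phi(p)^r/T)^{1/(p+2)}$. If this exceeds one, use $R_T\le T$. □

### B.3 Proof of Theorem 4.3

For $\rho=0$, use monotonicity in $r$ and the bound $\mathfrak R(T,1)\ge cT^{2/3}$ (Anonymous, 2026, Theorem C.23). Assume from now on that $\rho>0$.

**Choosing $m$ and $p$.** Let $p_m$ attain
$$J_m=\max_{1\le p\le2}\frac{1-\rho\log\Phi_m(p)}{p+2}\ \ge\ 1-\theta(\rho)>\frac14.$$
The objective equals $1/4$ at $p=2$, and at $p=1$ it tends to $-\infty$ with $m$. Thus $1<p_m<2$ for large $m$.

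Let $p_*$ be a limit point of $(p_m)$. Monotonicity in $m$ and continuity in $p$ give
$$\lim_mJ_m\le\frac{1-\rho\log\Phi_{m'}(p_*)}{p_*+2}\qquad\text{for every }m'.$$
It follows that $1<p_*<2$ and that $J_m\to1-\theta(\rho)$.

Fix a large $m$ and a small $\zeta>0$. Write $p=p_m$, $J=J_m$ and $\varphi=\Phi_m(p)$. It suffices to prove $\mathfrak R(T,r)\ge cT^{1-J-\zeta}$ for large $T$.

**Singular functions of a maximizer.** Let $(\mu,q)$ attain $\Phi_m(p)$. Put $\lambda_k=\sigma_k^p/\varphi$, keeping only the nonzero singular values. The map $A\mapsto\sum_k\sigma_k^p$ is differentiable because $p>1$. Rescaling one row or column, renormalizing, and differentiating gives
$$[(AA^\top)^{p/2}]_{ii}=\varphi\mu_i,\qquad[(A^\top A)^{p/2}]_{jj}=\varphi q_j.$$

Cut $[0,1)$ into consecutive intervals of lengths $\mu_i$, with left endpoints $x_i$. Divide the left singular vectors by $\sqrt\mu$ and the right singular vectors by $\sqrt q$, on the respective supports. This produces step functions $e_k$ that are orthonormal in $L_2[0,1]$, and vectors $f_k$ that are orthonormal in $L_2(q)$. For $z\in[0,1)$ and $q_j>0$, they satisfy
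$$h_{x_j}(z)=\sum_k\sigma_ke_k(z)f_k(j),\qquad\sum_k\lambda_ke_k(z)^2=1,\qquad\sum_k\lambda_kf_k(j)^2=1.\tag{12}$$

**Matching the scale.** Associate to a maximizer the number $\ell=\sum_k\lambda_k\log(1/\sigma_k)$. This is minus the derivative of the convex function $p\mapsto\log\sum_k\sigma_k^p$. The definition of $J$ gives
$$\log\Phi_m(p')\ge\log\varphi-\frac J\rho(p'-p),\qquad1\le p'\le2.$$
By convexity, any maximizer at $p'>p$ has derivative at least $-J/\rho$ at $p'$. Likewise, any maximizer at $p'<p$ has derivative at most $-J/\rho$ at $p'$. Letting $p'\to p$ and using compactness, we obtain two maximizers at $p$ with $\ell'\le J/\rho\le\ell''$.

Assign one of these two maximizers to each of the $r$ coordinates, so that the values of $\ell$ sum to $rJ/\rho+O(1)$. Take tensor products, and use bold letters for multi-indices. The identities (12) remain valid, and $\lambda_{\mathbf k}=\sigma_{\mathbf k}^p/\varphi^r$ is a product distribution.

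Under this distribution, $\log(1/\sigma_{\mathbf k})$ has mean $(J+o(1))\log T$ and variance $O(\log T)$. By Chebyshev's inequality, there is a set $\mathcal W$ with $\lambda(\mathcal W)\ge1/2$ on which, uniformly,
$$\sigma_{\mathbf k}=T^{-J+o(1)},\qquad\lambda_{\mathbf k}=T^{-pJ-\rho\log\varphi+o(1)}=T^{2J-1+o(1)}.\tag{13}$$

**The prior.** Let $\delta=T^{-J-\zeta}$ and $\beta=T^{-\zeta/2}$. For independent standard Gaussians $G_{\mathbf k}$, define
$$w(\mathbf j)=\delta\sum_{\mathbf k\in\mathcal W}G_{\mathbf k}\frac{\sqrt{\lambda_{\mathbf k}}}{\sigma_{\mathbf k}}f_{\mathbf k}(\mathbf j),\qquad\widetilde g_{1,2}=\sum_{\mathbf j:\,q_{\mathbf j}>0}q_{\mathbf j}\,\frac{\beta\pm w(\mathbf j)}2\,h_{x_{\mathbf j}}.$$
By (12),
$$\widetilde\Delta:=\widetilde g_1-\widetilde g_2=\delta\sum_{\mathbf k\in\mathcal W}G_{\mathbf k}\sqrt{\lambda_{\mathbf k}}\,e_{\mathbf k}.$$
Put $\eta=1/(4mr)$ and set $g_a(z)=\mathbb E_U\,\widetilde g_a(z-\eta U)$, where $U$ is uniform on the cube. Here functions vanish at points with a negative coordinate. This smoothing is a contraction of $L_2$. It replaces $h_x$ by $\prod_j\min\{1,(z_j-x_j)_+/\eta\}$, which is EM and $(\sqrt r/\eta)$-Lipschitz. Take uniform contexts and standard Gaussian noise, and let further arms copy arm 2.

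**Feasibility.** By (12) and (13), each $w(\mathbf j)$ is a centred Gaussian with variance at most $T^{-2\zeta+o(1)}$. There are at most $m^r=T^{O(1)}$ indices. Hence, for large $T$, the event $\max_{\mathbf j}|w(\mathbf j)|\le\beta$ has probability at least $1-T^{-2}$. On this event, the mixing weights are nonnegative with total mass at most $\beta$. Since $\beta\sqrt r/\eta\le1$ for large $T$, both rewards then lie in $\mathcal E_r$.

**Size of the gap.** Put $V=\sum_{\mathbf k\in\mathcal W}\lambda_{\mathbf k}e_{\mathbf k}^2$. Then $0\le V\le1$ and $\int V\ge1/2$. The variable $\widetilde\Delta(z)$ is a centred Gaussian with variance $\delta^2V(z)$. Moreover, $\Delta=\widetilde\Delta$ outside a fixed set of volume at most $mr\eta=1/4$. Using $\sqrt V\ge V$, we obtain
$$\mathbb E\|\Delta\|_1\ge\sqrt{2/\pi}\;\delta/4\ge\delta/6.$$

**Size of the posterior mean.** Let $\kappa$ be the covariance kernel of $\Delta$. Since smoothing is a contraction,
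$$\|\kappa\|_2^2\le\delta^4\sum_{\mathbf k\in\mathcal W}\lambda_{\mathbf k}^2\le\delta^4\,T^{2J-1+o(1)}.$$
The average $(g_1+g_2)/2$ is deterministic. Whichever arm is played, the observation is therefore equivalent to $\Delta(Z_t)$ plus independent $N(0,4)$ noise.

Condition on the earlier contexts. Let $\mathbf K$ be their kernel matrix, and put $\kappa_z=(\kappa(z,Z_i))_{i<t}$. The Gaussian conditioning formula shows that $\widehat\Delta_t(z)$ has second moment
$$\kappa_z^\top(\mathbf K+4I)^{-1}\kappa_z\le\|\kappa_z\|^2/4.$$
Averaging over the contexts and over $z$ gives
$$\mathbb E\|\widehat\Delta_t\|_2^2\le T\|\kappa\|_2^2/4\le\delta^2\,T^{-2\zeta+o(1)}.$$

**Conclusion.** By Lemma A.2, the Bayes regret is at least $(1/12-o(1))T\delta$. Any fixed instance has expected regret at most $T\|\Delta\|_1$. By Cauchy–Schwarz, the infeasible event contributes at most $T(\mathbb E\|\Delta\|_2^2)^{1/2}\,T^{-1}\le\delta$. So, for large $T$, every policy has regret at least $T\delta/13=T^{1-J-\zeta}/13$ on some instance with rewards in $\mathcal E_r$. Letting $\zeta\downarrow0$ and $m\to\infty$ proves the theorem. □
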